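# Staircase Compatibility: Tight Size Bounds for Long Horizons and Smaller Formulations for Random Time Lags

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bärmann, Gellermann, Merkert and Schneider described the convex hull of the clique problem with multiple-choice constraints under staircase compatibility by a totally unimodular system. For $m$ subsets of at most $n$ nodes, it has at most $m^2n$ inequalities. We determine the order of the best possible size for large $n$. For every bipartite dependency graph, every $\varepsilon>0$ and all sufficiently large $n$, we construct a scheduling instance on which no linear extended formulation saves more than an $\varepsilon$-fraction of the inequalities. The same holds for semidefinite formulations if size is measured by the dimension of the cone. Consequently, the worst-case extension complexity is $\Theta(m^2n)$ for $n\ge 2^{m^{1+\eta}}$ and any fixed $\eta>0$. We also give a second exact formulation. For project scheduling with independent, identically distributed time lags, it has $O(m^{5/3}n\log^2m\,\log^{1/3}(mn))$ inequalities with high probability.

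**Keywords:** Clique Problem with Multiple-Choice Constraints, Staircase Compatibility, Extension Complexity, Scheduling

**Mathematics Subject Classification:** 90C27 - 90C57 - 90C22 - 90B35

## 1 Introduction

Time-indexed scheduling models use a binary variable $x_{k,s}$ to indicate that task $k$ starts at time $s\in[n]:=\{1,\dots,n\}$. A restriction $t_i-t_j\le d$ on two starting times then becomes a family of inequalities

$$\sum_{s'\ge s+d}x_{i,s'}\ \le\ \sum_{s'\ge s}x_{j,s'},\tag{1}$$

one for each time $s$. Such models are integral (see [MSSU01]), but every related pair of tasks costs about $n$ inequalities.

Bärmann, Gellermann, Merkert and Schneider [BGMS18] traced this integrality to a property of the *clique problem with multiple-choice constraints (CPMC)* which they call *staircase compatibility*. Their main theorem gives a totally unimodular description of the convex hull. For $m$ subsets of at most $n$ nodes with $e$ dependent pairs, it has at most $(m+2e)n\le m^2n$ inequalities. Later work treated cycle-free dependency graphs [BGM20] and the recognition of staircase orders [BGMM22]. Here we ask whether auxiliary variables can reduce the size of the description.

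The closest earlier work is by Aprile, Faenza, Fiorini, Huynh and Macchia [AFF+17]. They study stable set polytopes of bipartite graphs, which correspond to staircase instances with $n=2$. They show that $O(m^2/\log m)$ inequalities always suffice and that $\Omega(m\log m)$ are sometimes needed. Repeating their instance in every time step gives a lower bound of $\Omega(nm\log m)$. For the analogous question on the spanning tree polytope, a near-cubic lower bound has recently appeared [ST26].

We close the gap for long horizons. For every bipartite dependency graph and all sufficiently large $n$, we find time lags for which the model of [BGMS18] is optimal up to a factor $1-\varepsilon$. This holds among all linear formulations, and among all semidefinite ones when these are measured by the dimension of their cone. For general dependency graphs, we determine the worst-case size up to a factor arbitrarily close to 4. The required horizon depends only on $\varepsilon$ and the maximum degree, but it is exponential in the square of the latter. The overall worst case is $\Theta(m^2n)$ once $n\ge2^{m^{1+\eta}}$, for any fixed $\eta>0$. Thus the logarithmic saving available for $n=2$ disappears.

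For shorter horizons and random data, the model can be improved by a polynomial factor. If the time lags are independent and identically distributed and $n$ is polynomial in $m$, then $m^{5/3+o(1)}n$ inequalities suffice with high probability.

Section 2 collects the definitions. Section 3 proves the lower bound and its consequences. Section 4 derives the smaller formulation, and Section 5 states what remains open.

## 2 Staircase Compatibility and Extended Formulations

An instance of (CPMC) is a graph $G=(V,E)$ with a partition of $V$ into stable sets $V_1,\dots,V_m$. Adjacent nodes are *compatible*. A *feasible selection* is a clique $(v_1,\dots,v_m)$ with $v_i\in V_i$. We write $P$ for the convex hull of the incidence vectors of the feasible selections. The *dependency graph* has vertex set $[m]$ and an edge $\{i,j\}$ whenever some node of $V_i$ is incompatible with some node of $V_j$.

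**Definition 2.1** (Staircase Compatibility [BGMS18])**.** *Let each $V_i$ be totally ordered, and let each node have a compatible node in every other subset. The instance is* staircase *if for all $v_1<v_2$ in $V_i$ and $w_1<w_2$ in $V_j$,*
$$\{v_1,w_2\},\{v_2,w_1\}\in E\ \Rightarrow\ \{v_1,w_1\},\{v_2,w_2\}\in E.$$

For $v\in V_i$, put $y_v:=\sum_{u\in V_i,\,u\ge v}x_u$ and $z_v:=\sum_{u\in V_i,\,u\le v}x_u$. For $i\ne j$, we call $(v,w)\in V_i\times V_j$ a *conflict* if $w$ immediately precedes the smallest node of $V_j$ compatible with $v$. Let $\mathcal C$ be the set of conflicts. After trivial inequalities are removed, the result we start from reads as follows.

**Theorem 2.2** ([BGMS18, Proposition 3.2 and Theorem 3.4])**.** *For a staircase instance, $P$ is described by*
$$x\ge0,\qquad \sum_{v\in V_i}x_v=1\quad(i\in[m]),\qquad y_v+z_w\le1\quad((v,w)\in\mathcal C).\tag{2}$$

We compare Model (2) with the following class of formulations.

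**Definition 2.3** (Extended Formulations)**.** *An* extended formulation *of a polytope expresses it as an affine image of the intersection of an affine space with a product of positive semidefinite cones of orders $k_1,\dots,k_q$. Its* size *is the dimension $\sum_b k_b(k_b+1)/2$ of this product. It is* linear *if all $k_b=1$. The* extension complexity *$\operatorname{xc}(P)$ is the least size of a linear extended formulation.*

In the linear case, the size is the number of inequalities. The *slack matrix* of a list of valid inequalities records the slack of each inequality at each vertex. We use the standard factorization theorems.

**Theorem 2.4** ([Yan91], [GPT13])**.** *Let $P$ be a polytope of positive dimension.*

1. *The slack matrix of any complete description of $P$ has nonnegative rank $\operatorname{xc}(P)$.*
2. *Suppose $P$ has an extended formulation with orders $k_1,\dots,k_q$. Then there are positive semidefinite block-diagonal matrices $F_\rho$ and $G_t$ with these block orders, one for each valid inequality $\rho$ and each vertex $t$, such that the slack of $\rho$ at $t$ is $\operatorname{tr}(F_\rho G_t)$.*

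### 2.1 Two-Stage Scheduling

A *two-stage instance* consists of a partition $[m]=I\cup J$ of the tasks, a set of arcs $A\subseteq I\times J$, positive integer lags $d_{ij}$ and a horizon $n$. A schedule $t\in[n]^m$ is feasible if $t_i-t_j\le d_{ij}$ for all $(i,j)\in A$. This is a staircase instance [BGMS18, Section 2.1]. The inequalities of Model (2) are

$$x_{k,s}\ge0\qquad(k\in[m],\ s\in[n]),\tag{3a}$$
$$y_{j,s}-y_{i,s+d_{ij}}\ge0\qquad((i,j)\in A,\ 2\le s\le n-d_{ij}).\tag{3b}$$

There are at most $(m+|A|)n$ of them.

**Example 2.5.** *Let $A=I\times J$ and let all lags equal $d$. With one new variable $\omega_s$ for each time $s$, we can replace (3b) by $y_{i,s+d}\le\omega_s\le y_{j,s}$. Hence $\operatorname{xc}(P)\le2mn$, although $|A|$ may be quadratic in $m$.*

Such savings will turn out to be impossible when the lags have different orders of magnitude.

**Definition 2.6** (Separated Matchings)**.** *Let $K\ge2$ and $L\ge1$ be integers. Non-empty matchings $A_1,\dots,A_L\subseteq A$ are $K$-*separated *if there are integers $d_1,\dots,d_L$ with the following properties.*

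- *(S1) Every arc of $A_\ell$ has lag $d_\ell$. Every other arc from a tail of $A_\ell$ to a head of $A_\ell$ has lag greater than $d_\ell$.*
- *(S2) We have $d_1\ge K$, $d_{\ell+1}\ge Kd_\ell$ for $\ell<L$, and $n\ge Kd_L$.*

**Example 2.7.** *Give the arcs the lags $K,K^2,\dots,K^{|A|}$ in any order, and let $n\ge K^{|A|+1}$. The single arcs then form $K$-separated matchings which cover $A$.*

## 3 Structural Properties

Our main result is the following lower bound.

**Theorem 3.1.** *Let a two-stage instance contain $K$-separated matchings $A_1,\dots,A_L$, and put $M:=(m+|A_1|+\dots+|A_L|)\,n$. Then every extended formulation of $P$, linear or semidefinite, has size at least*
$$\Big(1-\frac{8}{K-1}\Big)M.$$
*If the matchings cover $A$, then Model (2) has size at most $M$.*

The proof assigns a linear map to a formulation and shows that each matching $A_\ell$ contributes about $|A_\ell|n$ to the sum of its rank and its nullity. Adding up contributions from different time scales is in the spirit of the information transfer method of Pătraşcu and Demaine [PD06]. We separate the scales by randomly shifted grids, a standard device going back to [HM85].

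**Rows and windows.** We call the inequalities (3a) the *rows of level $0$*. The inequalities (3b) of the arcs in $A_\ell$ are the *rows of level $\ell$*, written $(i,j,s)$. No other inequalities are used. Let $S(t)$ be the vector of slacks of all rows at a feasible schedule $t$.

All intervals below are intervals of integers, and $[a,b]$ has length $b-a$. The *window* of $t$ is $W(t):=[\min_kt_k,\max_kt_k]$. Each row $\rho$ also receives an interval $U(\rho)$. It is $\{s\}$ for the row $x_{k,s}\ge0$, and $[s,s+d_\ell-1]$ for a row $(i,j,s)$ of level $\ell$. The latter row has nonzero slack exactly if $t_j\ge s$ and $t_i\le s+d_\ell-1$. Hence, for all rows,

$$S(t)_\rho\ne0\ \Rightarrow\ U(\rho)\cap W(t)\ne\emptyset.\tag{4}$$

Fix an extended formulation of size $r$, and take matrices $F_\rho,G_t$ from Theorem 2.4. Let $\mathbb S$ be the $r$-dimensional space of symmetric matrices with the given block structure. Define a linear map $\Phi$ on $\mathbb S$ by $\Phi(H)_\rho:=\operatorname{tr}(F_\rho H)$. Then $\Phi(G_t)=S(t)$, and positive semidefiniteness gives

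$$S(t)_\rho=0\ \Rightarrow\ F_\rho G_t=0.\tag{5}$$

For a linear formulation, all these matrices are diagonal, and a matrix index $\tau$ is one of its inequalities. We first locate the indices in time.

**Lemma 3.2.** *After a change of basis within the blocks, we can assign intervals $C(\tau)$, called* cores*, to some of the indices $\tau$ such that the following holds.*

1. *If $\tau$ has a core and column $\tau$ of $F_\rho$ is nonzero, then $U(\rho)\cap C(\tau)\ne\emptyset$.*
2. *If row $\tau$ of $G_t$ is nonzero, then $\tau$ has a core, and this core is no longer than $W(t)$.*

*Proof.* Treat each block separately and go through the feasible schedules by nondecreasing window length, maintaining a linearly independent list of vectors. At schedule $t$, add vectors from the range of this block of $G_t$ until the span of the list contains that range. The added vectors receive the core $W(t)$. At the end, complete the list to a basis by vectors without a core.

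Let $B$ be the block-diagonal matrix with these bases as columns. Replace $G_t$ by $B^{-1}G_tB^{-\top}$ and $F_\rho$ by $B^\top F_\rho B$. This preserves the slacks and semidefiniteness, and the chosen vectors become unit vectors. The second claim now holds by construction.

For the first claim, let $\tau$ have been chosen at $t$. If $U(\rho)$ misses $C(\tau)=W(t)$, then $F_\rho G_t=0$ by (4) and (5). The unit vector of $\tau$ lies in the range of $G_t$, so column $\tau$ of $F_\rho$ is zero. □

**Rank and nullity by level.** Put $d_0:=0$. For $0\le\ell\le L$, let $T_\ell$ be the set of indices with a core of length at most $d_\ell+1$. Let $\mathbb S_\ell$ consist of the matrices in $\mathbb S$ supported on $T_\ell\times T_\ell$. By Lemma 3.2, $G_t\in\mathbb S_\ell$ whenever $W(t)$ has length at most $d_\ell+1$.

Let $\mathrm{rk}_\ell$ be the rank of $\Phi$ followed by the projection onto the rows of levels $0,\dots,\ell$. Let $\mathrm{nul}_\ell:=\dim(\ker\Phi\cap\mathbb S_\ell)$. The rank–nullity theorem gives

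$$\mathrm{rk}_L+\mathrm{nul}_L\le r.\tag{6}$$

For $2\le s\le n$, let $\sigma_{k,s}$ be the change of the slack vector when task $k$ moves from time $s-1$ to time $s$. Slacks are linear in $x$, so this change does not depend on the other tasks. We may therefore keep all other tasks at $s-1$. Both resulting schedules are feasible because the lags are positive, and their windows lie in $[s-1,s]$. Together with (4), this yields

$$\sigma_{k,s}\in\Phi(\mathbb S_0),\qquad (\sigma_{k,s})_\rho\ne0\ \Rightarrow\ U(\rho)\cap[s-1,s]\ne\emptyset.\tag{7}$$

The level-0 parts of the vectors $\sigma_{k,s}$ are linearly independent, so

$$\mathrm{rk}_0\ge m(n-1).\tag{8}$$

**Cutting the time axis.** Fix a level $\ell\ge1$ and an offset $\theta\in\{0,\dots,d_\ell-1\}$, and put $c(s):=\lfloor(s+\theta)/d_\ell\rfloor$. An interval is *cut* if $c$ is not constant on it. Let $k(\tau)$ be the order of the block containing $\tau$. We define three error terms:

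- $a_\ell$ is the number of rows $\rho$ of level less than $\ell$ for which $U(\rho)$ is cut;
- $a'_\ell$ is the number of rows $(i,j,s)$ of level $\ell$ for which $[s-1,s]$ is cut;
- $b_\ell$ is the sum of $k(\tau)$ over all $\tau\in T_{\ell-1}$ whose core is cut.

**Proposition 3.3.** *For every offset, the number $R_\ell$ of rows of level $\ell$ satisfies*
$$R_\ell\le(\mathrm{rk}_\ell-\mathrm{rk}_{\ell-1})+(\mathrm{nul}_\ell-\mathrm{nul}_{\ell-1})+a_\ell+a'_\ell+b_\ell.$$

*Proof.* Write $d:=d_\ell$. Let $\mathcal G$ be the set of the $R_\ell-a'_\ell$ rows $\gamma=(i,j,s)$ of level $\ell$ for which $[s-1,s]$ is not cut. For these rows, $c$ equals $c(s)$ on $[s-1,s]$ and equals $c(s)+1$ on $[s+d-1,s+d]$.

*Step 1: moving a tight pair.* For $\gamma=(i,j,s)\in\mathcal G$, define a schedule $t^+$ as follows. The tails of $A_\ell$ start at $s+d$, and the heads of $A_\ell$ start at $s$. All other tasks of $I$ start at $s$, and all other tasks of $J$ start at $s+d$. Obtain $t^-$ from $t^+$ by starting both $i$ and $j$ one unit earlier.

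Both schedules lie in $[n]^m$, and they are feasible:

- On an arc of $A_\ell$, the difference of the starting times is exactly $d$.
- On any other arc from a tail to a head of $A_\ell$, it is at most $d+1$, which (S1) permits.
- On each remaining arc, it is at most 1.

Both windows lie in $[s-1,s+d]$, and all rows of level $\ell$ have slack zero in both schedules. Hence $H_\gamma:=G_{t^+}-G_{t^-}$ satisfies

$$H_\gamma\in\mathbb S_\ell,\qquad\Phi(H_\gamma)=\sigma_{j,s}+\sigma_{i,s+d},\qquad F_\rho H_\gamma=0\ \text{ for all }\rho\text{ of level }\ell.\tag{9}$$

*Step 2: using the nullity.* For $\lambda\in\mathbb R^{\mathcal G}$, put $H(\lambda):=\sum_\gamma\lambda_\gamma H_\gamma$. By (7) and (9), each $H_\gamma$ differs from an element of $\ker\Phi\cap\mathbb S_\ell$ by an element of $\mathbb S_0\subseteq\mathbb S_{\ell-1}$. The image of $\ker\Phi\cap\mathbb S_\ell$ in $\mathbb S_\ell/\mathbb S_{\ell-1}$ has dimension $\mathrm{nul}_\ell-\mathrm{nul}_{\ell-1}$. Thus the requirement $H(\lambda)\in\mathbb S_{\ell-1}$ imposes at most that many linear conditions on $\lambda$.

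We also require that row $\tau$ of $H(\lambda)$ vanishes for every $\tau\in T_{\ell-1}$ with a cut core. These are at most $b_\ell$ further conditions. The space $\Lambda$ of vectors meeting both requirements satisfies

$$\dim\Lambda\ge R_\ell-a'_\ell-(\mathrm{nul}_\ell-\mathrm{nul}_{\ell-1})-b_\ell.\tag{10}$$

*Step 3: using the rank.* Let $D$ be the diagonal matrix in which $D_{\tau\tau}$ is the value of $c$ on $C(\tau)$ if $\tau\in T_{\ell-1}$ has an uncut core, and zero otherwise. For $\lambda\in\Lambda$ and $H=H(\lambda)$, define

$$v(\lambda):=\Phi\Big(\frac{DH+HD}{2}\Big)-\sum_{\gamma=(i,j,s)\in\mathcal G}\lambda_\gamma\big(c(s)\,\sigma_{j,s}+(c(s)+1)\,\sigma_{i,s+d}\big).$$

This vector depends linearly on $\lambda$, and it lies in the image of $\Phi$ by (7). All matrices are symmetric, so the entry of the first term in row $\rho$ is

$$\operatorname{tr}(F_\rho HD)=\sum_\tau D_{\tau\tau}(HF_\rho)_{\tau\tau}.\tag{11}$$

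Consider first the rows of level $\ell$. There, (11) vanishes by (9). As $A_\ell$ is a matching, the level-$\ell$ part of $\sigma_{j,s}$ is the unit vector of $\gamma$, and that of $\sigma_{i,s+d}$ is its negative. Thus the level-$\ell$ part of $v(\lambda)$ is $\lambda$, extended by zeros.

Now let $\rho$ be a row of lower level such that $c$ has a constant value $c_\rho$ on $U(\rho)$. If $(HF_\rho)_{\tau\tau}\ne0$, then row $\tau$ of $H$ and column $\tau$ of $F_\rho$ are both nonzero. The first fact implies that $\tau$ lies in $T_{\ell-1}$ and has an uncut core. The second implies that this core meets $U(\rho)$. Hence $D_{\tau\tau}=c_\rho$, and (11) equals $c_\rho\Phi(H)_\rho$.

Similarly, (7) shows that $(\sigma_{j,s})_\rho\ne0$ implies $c(s)=c_\rho$, and that $(\sigma_{i,s+d})_\rho\ne0$ implies $c(s)+1=c_\rho$. Using (9), we obtain

$$v(\lambda)_\rho=c_\rho\Big(\Phi(H)-\sum_\gamma\lambda_\gamma(\sigma_{j,s}+\sigma_{i,s+d})\Big)_\rho=0.$$

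Only $a_\ell$ rows of lower level are left. Hence $v(\lambda)$ vanishes on all lower levels for $\lambda$ in a subspace of dimension at least $\dim\Lambda-a_\ell$, while its level-$\ell$ part determines $\lambda$. This gives $\mathrm{rk}_\ell-\mathrm{rk}_{\ell-1}\ge\dim\Lambda-a_\ell$, and the claim follows from (10). □

It remains to add up the levels.

*Proof of Theorem 3.1.* The statement on Model (2) was noted after (3b). For the lower bound, we may assume $r\le M$. By (S2), we have $R_\ell=|A_\ell|(n-d_\ell-1)\ge(1-2/K)|A_\ell|n$ and $n-1\ge(1-2/K)n$. Summing Proposition 3.3 and using (6) and (8), we find

$$\Big(1-\frac2K\Big)M\le m(n-1)+\sum_{\ell=1}^LR_\ell\le r+\sum_{\ell=1}^L(a_\ell+a'_\ell+b_\ell).\tag{12}$$

Choose each offset uniformly at random. An interval of length $w$ is then cut at level $\ell$ with probability at most $w/d_\ell$.

Rows of level 0 are never cut. The expected contribution of a row of level $h\ge1$ to $\sum_\ell(a_\ell+a'_\ell)$ is at most
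$$\frac1{d_h}+\sum_{\ell>h}\frac{d_h}{d_\ell}\le\frac2{K-1}.$$

For an index $\tau\in T_L$, let $h$ be minimal with $\tau\in T_h$. Its expected contribution to $\sum_\ell b_\ell$ is at most
$$k(\tau)\sum_{\ell>h}\frac{d_h+1}{d_\ell}\le\frac{2k(\tau)}{K-1}.$$

There are at most $M$ rows, and $\sum_\tau k(\tau)=\sum_bk_b^2\le2r\le2M$. So the last sum in (12) has expectation at most $6M/(K-1)$. It follows that $r\ge(1-8/(K-1))M$. □

The theorem can be applied within any dependency graph.

**Corollary 3.4.** *Let $\Gamma$ be a graph with $m$ vertices, $e\ge1$ edges and maximum degree $\Delta$. Let $0<\varepsilon<1$, $K:=\lceil8/\varepsilon\rceil+1$ and $n\ge K^{\min\{e,\,2\Delta^2\}+1}$.*

1. *If $\Gamma$ is bipartite, there is a two-stage instance with dependency graph $\Gamma$ and horizon $n$ such that*
$$(1-\varepsilon)(m+e)n\le\operatorname{xc}(P)\le(m+e)n.$$
2. *For general $\Gamma$, consider the staircase instances with $|V_i|\le n$ whose dependency graph is a subgraph of $\Gamma$. Their largest extension complexity lies between $(1-\varepsilon)(m+e/2)n$ and $(m+2e)n$.*

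*Both lower bounds also hold for the size of semidefinite formulations.*

*Proof.* Each edge meets, or is joined by an edge to, at most $2\Delta(\Delta-1)$ other edges. Greedy colouring therefore partitions the edges into at most $\min\{e,2\Delta^2\}$ induced matchings.

For the first claim, direct all edges from one side of $\Gamma$ to the other, and give the $\ell$-th matching the lag $K^\ell$. The matchings are $K$-separated, so Theorem 3.1 applies. For the second claim, apply the first to a spanning bipartite subgraph with at least $e/2$ edges. The upper bound is Theorem 2.2. □

For dense graphs, a better choice of matchings shortens the required horizon.

**Corollary 3.5.** *Fix $\eta>0$, and let $m\to\infty$ with $n\ge2^{m^{1+\eta}}$. The largest extension complexity of a staircase instance with $m$ subsets of at most $n$ nodes lies between $(\frac14-o(1))m^2n$ and $m^2n$.*

*Proof.* Alon, Moitra and Sudakov [AMS13] construct graphs with $m$ vertices and $(1-o(1))\binom m2$ edges whose edge sets are disjoint unions of induced matchings of size $m^{1-o(1)}$. Take a bipartite subgraph with at least half of the edges. It is a union of $L\le m^{1+o(1)}$ disjoint induced matchings. Give them the lags $m,m^2,\dots,m^L$. For large $m$, we have $m^{L+1}\le n$, so Theorem 3.1 applies with $K=m$. The upper bound is Theorem 2.2. □

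## 4 Smaller Formulations for Random Time Lags

We now give a condition under which many conflicts can be expressed jointly. Let $N:=|V|$ and $m\ge2$. Logarithms are to base 2.

### 4.1 Instances with a Clock

**Definition 4.1** (Clocks)**.** *A* clock *for a staircase instance is a pair of functions $\alpha:V\to\mathbb R\cup\{-\infty\}$ and $\beta:V\to\mathbb R\cup\{+\infty\}$ which are nondecreasing on each $V_i$. It has* spread *at most $p$ if, for every feasible selection $(v_1,\dots,v_m)$ and every $c\in\mathbb R$,*
$$|\{i:\alpha(v_i)\ge c\}|\le p\quad\text{or}\quad|\{j:\beta(v_j)<c\}|\le p.$$
*A conflict $(v,w)$ is* covered *if $\beta(w)<\alpha(v)$.*

**Theorem 4.2.** *Let a staircase instance have a clock of spread at most $p$, where $p\ge1$ is an integer. Let $\mathcal C_0$ be the set of conflicts which are not covered. Then*
$$\operatorname{xc}(P)\le|\mathcal C_0|+O(Np^2\log^4m\,\log N).$$

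The proof isolates a few exceptional subsets by two-level hashing [FKS84]. Hashing is used in a similar way in secret sharing [ABNP20], in particular for random graphs [BF20]. The vectors $g_{u,B}$ below are related to the centered rectangles of [AFF+17].

**Lemma 4.3.** *For $1\le p\le m$, there is a family $\mathcal B$ of $O(p^2\log^4m)$ subsets of $[m]$ with the following property. For every $X\subseteq[m]$ with $|X|\le p$, the set $[m]$ can be partitioned into members of $\mathcal B$ which each contain at most one element of $X$.*

*Proof.* We may assume $|X|=p$. Put $k:=\lceil2\log m\rceil+2$. A random map $[m]\to[p]$ sends some $k$ elements of $X$ to a common value with probability at most $p\binom pkp^{-k}\le p/k!\le1/(2m)$. There are at most $m^p$ sets $X$. By the union bound, there are $p$ maps such that, for each $X$, one of them has fewer than $k$ elements of $X$ in every fibre.

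A random map $[m]\to[k^2]$ is injective on a given set of size at most $k$ with probability at least $1/2$. There are at most $(m+1)^k<2^{k^2}$ such sets. Hence there are $k^2$ maps such that each such set is mapped injectively by one of them.

Let $\mathcal B$ consist of all intersections of a fibre of a map of the first kind with a fibre of a map of the second kind. Then $|\mathcal B|\le p^2k^4$. Given $X$, partition $[m]$ by a suitable map of the first kind, and split each part by a suitable map of the second kind. □

*Proof of Theorem 4.2.* We may assume $p\le m$ and $\dim P\ge1$. By Theorems 2.2 and 2.4, it suffices to bound the nonnegative rank of the slack matrix of Model (2). The nonnegativity constraints and the conflicts in $\mathcal C_0$ contribute at most $N+|\mathcal C_0|$.

We first group the covered conflicts. Arrange the distinct finite values of $\alpha$ in a binary search tree with at most $\log N+1$ levels. For a covered conflict $(v,w)$, the values in $(\beta(w),\alpha(v)]$ form a non-empty range. Assign the conflict to the value $c$ in this range which is closest to the root. Let $\mathcal C^c$ be the set of conflicts assigned to $c$, and let $Y_c$ and $Z_c$ be the sets of their first and second entries.

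The value $c$ lies on the path from the root to every value in the range. In particular, it lies on the path to $\alpha(v)$ and on the path to the least value above $\beta(w)$. Therefore

$$\sum_c(|Y_c|+|Z_c|)\le2N(\log N+1).\tag{13}$$

Fix $c$. For a feasible selection, call $i$ *active* if $y_v=1$ for some $v\in Y_c\cap V_i$. This implies $\alpha(v_i)\ge c$. Likewise, $z_w=1$ for some $w\in Z_c\cap V_j$ implies $\beta(v_j)<c$. By the definition of spread, each selection has at most $p$ active indices, or at most $p$ indices of this second kind. We treat the selections of the first type. The others are symmetric, with $y$ and $z$ exchanged and the orders reversed.

Take $\mathcal B$ from Lemma 4.3, and write $V_B:=\bigcup_{i\in B}V_i$. For $u\in Y_c\cap V_i$, put
$$u^\downarrow:=\{v\in V_i:v\le u\},\qquad Z(u):=\{w:(v,w)\in\mathcal C^c\text{ for some }v\in u^\downarrow\}.$$
For each $B\in\mathcal B$, we define two kinds of 0/1-vectors indexed by $\mathcal C^c$:

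- For $w\in Z_c$, the vector $f_{w,B}$ indicates the conflicts $(v,w)$ with $v\in V_B$.
- For $u\in Y_c$, the vector $g_{u,B}$ indicates the conflicts $(v,w)$ with $v\in V_B\setminus u^\downarrow$ and $w\in Z(u)$.

Given a selection of the first type, partition $[m]$ into members of $\mathcal B$ with at most one active index each. Consider one part $B$ and the slacks $1-y_v-z_w$ of the conflicts in $\mathcal C^c$ with $v\in V_B$.

If $B$ has no active index, all these $y_v$ are zero. The slack vector is then $\sum_{w\in Z_c}(1-z_w)f_{w,B}$.

Otherwise, let $i\in B$ be active, and let $u$ be the largest node of $Y_c\cap V_i$ with $y_u=1$. For $v\in Y_c\cap V_B$, we have $y_v=1$ exactly if $v\in u^\downarrow$. If $w\in Z(u)$, feasibility forces $z_w=0$. If $w\notin Z(u)$, every conflict $(v,w)$ under consideration has $y_v=0$. The slack vector is therefore
$$g_{u,B}+\sum_{w\in Z_c\setminus Z(u)}(1-z_w)f_{w,B}.$$

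Summing over the parts expresses the slacks on $\mathcal C^c$ as a nonnegative combination of $(|Y_c|+|Z_c|)|\mathcal B|$ fixed vectors. The selections of the second type double this number. By (13), at most $4N(\log N+1)|\mathcal B|$ vectors suffice for all covered conflicts. □

### 4.2 Project Scheduling

Let $I,J\subseteq[m]$ now be arbitrary, possibly with $I=J=[m]$. Task $i$ has a set $V_i$ of at most $n$ real starting times. For $(i,j)\in I\times J$ with $i\ne j$, we require $t_i-t_j\le d_{ij}$, where $d_{ij}\in\mathbb R\cup\{+\infty\}$.

**Corollary 4.4.** *Let the lags $d_{ij}$ be independent and identically distributed. With probability $1-o(1)$ as $m\to\infty$, uniformly in $n$ and in the distribution, every choice of the sets $V_i$ gives*
$$\operatorname{xc}(P)=O\big(m^{5/3}\,n\,\log^2m\,\log^{1/3}(mn)\big).$$

*Proof.* Put $\delta:=(\log^6m\cdot\log(mn)/m)^{1/3}$, so that the claimed bound is $O(\delta m^2n)$. Repeatedly delete nodes which have no compatible node in some other subset. Unless $P$ is empty, this leaves a staircase instance. By Theorem 2.2, we may assume $\delta<1$.

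Each ordered pair $(i,j)$ yields at most $n$ conflicts. In a conflict $(v,w)\in V_i\times V_j$, the time $w$ is incompatible with $v$, while a later time is compatible. Hence $(i,j)\in I\times J$ and $v-w>d_{ij}$.

If $\Pr[d_{ij}<\infty]\le\delta$, the Chernoff bound shows that at most $2\delta m^2$ lags are finite with probability $1-o(1)$. Model (2) is then small enough.

Otherwise, choose a real quantile $\kappa$ with $\Pr[d_{ij}<\kappa]\le\delta\le\Pr[d_{ij}\le\kappa]$. Put $h:=\lceil3\ln m/\delta\rceil$. With probability $1-o(1)$, both of the following hold:

- (a) At most $2\delta m^2$ lags are less than $\kappa$.
- (b) For all disjoint $I'\subseteq I$ and $J'\subseteq J$ of size $h$, some $(i,j)\in I'\times J'$ has $d_{ij}\le\kappa$.

Indeed, (a) follows from the Chernoff bound, and (b) fails with probability at most $m^{2h}\exp(-\delta h^2)\le m^{-h}$.

Set $\alpha(v):=v-\kappa$ on the tasks of $I$ and $\alpha:=-\infty$ elsewhere. Set $\beta(w):=w$ on the tasks of $J$ and $\beta:=+\infty$ elsewhere. All conflicts of a pair with $d_{ij}\ge\kappa$ are covered, so (a) gives $|\mathcal C_0|\le2\delta m^2n$.

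This clock has spread at most $2h$. Otherwise, some feasible schedule and some $c$ would give disjoint sets $I'\subseteq I$ and $J'\subseteq J$ of size $h$ with $t_i-\kappa\ge c>t_j$ for all $(i,j)\in I'\times J'$. All these pairs would have $d_{ij}\ge t_i-t_j>\kappa$, contradicting (b).

Theorem 4.2 now gives
$$\operatorname{xc}(P)\le2\delta m^2n+O\big(mn\,\delta^{-2}\log^6m\,\log(mn)\big)=O(\delta m^2n).\qquad\square$$

**Remark 4.5.** *The bound is $o(m^2n)$ whenever $\log n=o(m/\log^6m)$. Some restriction on $n$ is necessary. Let $I$ and $J$ be the two halves of $[m]$, and draw the lags uniformly from $\{m,m^2,\dots,m^L\}$ with $L=m^5$. With probability at least $1-1/m$, they are pairwise distinct. For $V_i=[n]$ and $n\ge m^{L+1}$, Theorem 3.1 then gives $\operatorname{xc}(P)=(\frac14+o(1))m^2n$.*

## 5 Conclusion

For sufficiently long horizons, the totally unimodular model of [BGMS18] has optimal worst-case size up to a constant factor. On two-stage instances whose arcs are covered by $K$-separated matchings, this factor tends to 1 as $K$ grows, even against semidefinite formulations measured by cone dimension. For independent, identically distributed lags and polynomial horizons, the exponent of $m$ drops from 2 to at most $5/3+o(1)$.

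Three questions remain. Corollary 3.5 leaves the leading constant between $1/4$ and $1$. We do not know how short the horizon can be in a lower bound of order $m^2n$. Finally, Theorem 4.2 bounds the number of inequalities only. We make no claim about the sparsity or total unimodularity of that formulation, and its practical value has not been tested.
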